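# Exact minimax risk of multicategory classification in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical minimax rates for smooth conditional probabilities become informative only when the sample size $n$ is exponential in the dimension $d$. We find the exact limit of the minimax excess risk when $n$ is polynomial in $d$, for any number of classes, any cost matrix and any order of smoothness. For $d^k\ll n\ll d^{k+1}$, the limit is the value of a Gaussian extremal problem in which no data appear. For two classes and a concave modulus of continuity $\omega$, it equals $\frac12E\min\{1,\omega(2|Z|/(\pi\sqrt{k+1}))\}$, with $Z$ standard normal. Derivatives do not improve the order $k^{-1/2}$ of the Lipschitz case, while $m$ classes cost a factor of order $\sqrt{\log m}$.

**Keywords:** exact minimax risk, modulus of continuity, multicategory classification, high dimension, Gaussian isoperimetry.

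**MR Subject Classification:** 62C20, 62H30, 62G20, 41A44, 60F05

## 1 Introduction

In pattern recognition one observes $X\in\mathbb R^d$ and takes a decision whose cost depends on an unseen class $Y\in\{0,\dots,m-1\}$. The conditional probabilities $\eta_i(x)=P\{Y=i\mid X=x\}$ form a point $\eta(x)$ of the probability simplex $\mathcal S$. Decisions belong to a finite set $\mathcal A$, and the decision $a$ has a cost vector $c_a\in[0,2]^m$. The risk of a classifier $g:\mathbb R^d\to\mathcal A$ and the Bayes risk are
$$L(g)=E\,c_{g(X)}\cdot\eta(X),\qquad L^*=EH(\eta(X)),\qquad\text{where } H(p)=\min_a c_a\cdot p .$$
The *standard cost* is $c_a(i)=I_{\{a\ne i\}}$. Throughout, $X$ is uniform on $[0,1]^d$ and $|\cdot|$ is the Euclidean norm.

**Definition 1.1** Let $\lambda\ge0$ be an integer and $\omega\not\equiv0$ a concave modulus of continuity, unbounded if $\lambda\ge1$. The class $\mathcal F_N$ consists of the maps $\psi\in C^\lambda(\mathbb R^N,\mathcal S)$ such that, for all $i$ and all unit vectors $v$,
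$$|\partial_v^\lambda\psi_i(x)-\partial_v^\lambda\psi_i(x')|\le\omega(|x-x'|).$$
The minimax excess risk is
$$R(n,d)=\inf_{g_n}\sup_{\eta\in\mathcal F_d}\big(EL(g_n)-L^*\big),$$
where $g_n$ ranges over all rules, possibly randomized, based on $n$ independent copies of $(X,Y)$.

For $\lambda=0$ this is the class studied by Chen and You [1]. For $\lambda\ge1$ they bound coordinate derivatives rather than directional ones. These two conditions differ by constant factors when $d$ is fixed, but not when $d$ grows. We treat theirs in Corollary 2.9.

Building on Yang [2], Chen and You show that for fixed $d$ the optimal rate is $q_n^\lambda\omega(q_n)$, where $nq_n^{2\lambda+d}\omega^2(q_n)=1$. The number of classes and the cost do not affect this rate. But $q_n\to1$ when $d\to\infty$ and $\log n=o(d)$, so the rate says nothing at such sample sizes.

In high dimension, Bizeul and Klartag [3] determined the order of the minimax $L_2$ risk of Lipschitz regression for a range of subexponential sample sizes. Liu [4] obtained the order for Lipschitz operators under product measures, and Hsu et al. [5] proved related bounds for random features. These results hold up to constant factors. Ghorbani et al. [6] found that the risk of kernel methods drops at the sample sizes $d^k$. That result concerns particular estimators.

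Here we determine the limit of $R(n,d)$ itself. If $\log n/\log d$ tends to a noninteger with integer part $k$, then
$$R(n,d)\to\sup_N\sup_{\psi\in\mathcal F_N}\Big\{H\big(E\psi(\sigma_kZ)\big)-EH\big(\psi(\sigma_kZ)\big)\Big\},\qquad \sigma_k=\frac1{\pi\sqrt{k+1}},$$
where $Z$ is standard normal in $\mathbb R^N$ (Theorem 2.8). One rule attains this limit for all $\lambda$ and $\omega$. In Section 3 we evaluate it, and the effects of the modulus, the derivatives and the number of classes become explicit.

The usual reduction of classification to $L_2$ regression loses a constant factor. We replace it by a structure theorem (Theorem 2.4): given finitely many polynomials with $O(d^k)$ coefficients, $\eta$ is nearly a function of independent Gaussian variables, and this function has exactly the smoothness of $\eta$.

Several tools have earlier origins. Lemmas 2.2 and 2.3 adapt to the cube the decomposition of polynomials into nearly Gaussian pieces of De and Servedio [7] and Herry, Malicet and Poly [8]. The normality criterion goes back to Nualart and Ortiz-Latorre [9]. Random polynomials are used for lower bounds in [3, 4]. Lemma 3.1 is a Gaussian form of the Korneichuk–Stechkin lemma [10].

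## 2 Multicategory classification

In this section $m,\lambda,\omega$, the cost and an integer $k\ge0$ are fixed.

**Definition 2.1** For $\sigma>0$ and $\psi:\mathbb R^N\to\mathcal S$, put
$$\operatorname{gap}_\sigma(\psi)=H\big(E\psi(\sigma Z)\big)-EH\big(\psi(\sigma Z)\big),\qquad V(\sigma)=\sup_N\sup_{\psi\in\mathcal F_N}\operatorname{gap}_\sigma(\psi).$$

**Lemma 2.1** (i) The class $\mathcal F_N$ is compact for locally uniform convergence, and contains the mean of every probability measure on it. If $\psi\in\mathcal F_N$ and $A:\mathbb R^{N'}\to\mathbb R^N$ is affine and 1-Lipschitz, then $\psi\circ A\in\mathcal F_{N'}$.

(ii) For each $\epsilon>0$ there is $K$, independent of $N$, such that each coordinate of each $\psi\in\mathcal F_N$ is uniformly within $\epsilon$ of a smooth $f:\mathbb R^N\to[0,1]$ with $|\nabla f|\le K$.

**Proof.** On a unit segment, $\psi_i$ is within $\omega(1)$ of its Taylor polynomial of degree $\lambda$. Since $0\le\psi_i\le1$, the coefficients of that polynomial are bounded. By polarization, the derivatives of order at most $\lambda$ are bounded and equicontinuous in operator norm, uniformly in $N$. Part (i) follows from the Arzelà–Ascoli theorem, differentiation under the integral and the chain rule. For (ii), mollify $\inf_z\{\psi_i(z)+K|x-z|\}$. ■

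We begin with the upper bound. For $\xi\in\{0,1,\dots\}^d$ let
$$e_\xi(x)=\prod_{i:\,\xi_i>0}\sqrt2\cos(\pi\xi_ix_i).$$
These functions are an orthonormal basis on the cube, and $\Delta e_\xi=-\pi^2|\xi|^2e_\xi$. The *order* of $\xi$ is the size of its support, and its *degree* is $\sum_i\xi_i$. The order and degree of a cosine polynomial $p=\sum\hat p(\xi)e_\xi$ are the largest that occur in it. For $p$ of degree at most $D$,
$$\|p\|_r\le C(D,r)\|p\|_2,\qquad 2\le r<\infty. \tag{2.1}$$
Indeed, the Neumann heat semigroup on the cube is a contraction from $L_2$ to $L_r$ after a time independent of $d$ [11, Chapter 5].

Fix a free ultrafilter on the set of dimensions. Until the end of the proof of Theorem 2.4, all limits and $o(1)$ terms refer to it.

Let $\mathcal P$ be the set of sequences $p=(p_d)$ of cosine polynomials with bounded degrees and bounded $L_2$ norms. We omit the index $d$, and write $p\approx q$ if $\lim\|p-q\|_2=0$. By (2.1), $\mathcal P$ is an algebra, and $\approx$ respects products. The algebra is closed under $\Delta$, and hence under
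$$\Gamma(p,q)=\nabla p\cdot\nabla q=\tfrac12\big(\Delta(pq)-p\Delta q-q\Delta p\big).$$

Let $\mathcal P_{s,\nu}$ consist of the elements whose frequencies all have order $s$ and satisfy $\pi^2|\xi|^2=\nu$. We call these elements *homogeneous*. Note that $\nu\ge\pi^2s$. Modulo $\approx$, the space $\mathcal P_{s,\nu}$ is an ultraproduct of Hilbert spaces, and so is a Hilbert space [12].

For $p\in\mathcal P_{s,\nu}$ and $1\le r<s$, define a matrix $A_r(p)$ with rows indexed by the $\alpha$ of order $r$ and columns by the $\beta$ of order $s-r$. Its entry is $\hat p(\alpha+\beta)$ if the supports are disjoint, and zero otherwise. Also put
$$\iota(p)=\max_i\sum_{\xi:\,\xi_i>0}\hat p(\xi)^2.$$

**Definition 2.2** An element of $\mathcal P$ is *simple* if it has order at most $k$, or has the form $\cos\pi x_{i(d)}$. An element $p\in\mathcal P_{s,\nu}$, $s\ge1$, is *regular* if $\lim\iota(p)=0$ and $\lim\|A_r(p)\|_{\rm op}=0$ for $1\le r<s$.

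For $s\ge2$ the first condition follows from the second, because each sum in $\iota(p)$ consists of boundedly many squared row norms of $A_1(p)$.

**Lemma 2.2** If $p\in\mathcal P_{s,\nu}$ is regular and $q\in\mathcal P$ has order at most $s$, then $\Gamma(p,q)\approx\nu\lim Epq$.

**Proof.** We may assume that $q$ is homogeneous. Constants depend only on the degrees and norms of $p$ and $q$.

Let $\xi,\zeta$ be frequencies of $p,q$, and let $I$ be the intersection of their supports. Write $\xi=\alpha+\beta$ and $\zeta=\alpha'+\beta'$, where $\alpha,\alpha'$ are the restrictions to $I$. Then $\Gamma(e_\xi,e_\zeta)=\Gamma(e_\alpha,e_{\alpha'})e_{\beta+\beta'}$, which vanishes if $I$ is empty. Moreover,
$$\Gamma(e_\alpha,e_{\alpha'})=\pi^2|\alpha|^2I_{\{\alpha=\alpha'\}}+\sum_{\gamma\ne0}b(\alpha,\alpha',\gamma)e_\gamma, \tag{2.2}$$
where the $\gamma$ have bounded degree and support in $I$, and the coefficients are bounded.

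Consider the contribution to $\Gamma(p,q)$ of the first term of (2.2), for $|I|=r$. If $r=s$, it is the constant $\nu Epq$. If $r<s$, it is
$$\sum_{\beta,\beta'\text{ disjoint}}\big(A_r(p)^TB\big)_{\beta,\beta'}\,e_{\beta+\beta'},$$
where $B_{\alpha,\beta'}=\pi^2|\alpha|^2\hat q(\alpha+\beta')$ for disjoint supports and zero otherwise. We have $\|B\|_{\rm HS}\le C$, and each frequency can be written as $\beta+\beta'$ in boundedly many ways. So this contribution has $L_2$ norm at most $C\|A_r(p)\|_{\rm op}=o(1)$.

For the remaining terms, put $P(\gamma,\beta)=\sum_\alpha\hat p(\alpha+\beta)^2$, summed over the $\alpha$ disjoint from $\beta$ whose support contains that of $\gamma$. Define $Q(\gamma,\beta')$ from $q$ in the same way. Each $\alpha$ is paired with boundedly many $\alpha'$, and conversely. By the Cauchy–Schwarz inequality, the coefficient contributed by a triple $(\gamma,\beta,\beta')$ has square at most $CP(\gamma,\beta)Q(\gamma,\beta')$. Each frequency comes from boundedly many triples. The squared $L_2$ norm of these terms is therefore at most
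$$C\sum_{\gamma\ne0}\Big(\sum_\beta P(\gamma,\beta)\Big)\Big(\sum_{\beta'}Q(\gamma,\beta')\Big)\le C\iota(p)\sum_{\gamma,\beta'}Q(\gamma,\beta')\le C\iota(p)=o(1).\qquad■$$

**Lemma 2.3** Let $\mathcal B$ be the algebra generated by the simple elements and the regular elements of order greater than $k$. For all $q\in\mathcal P$, $r<\infty$ and $\epsilon>0$, there is $b\in\mathcal B$ with $\lim\|q-b\|_r<\epsilon$.

**Proof.** Let $\overline{\mathcal B}$ be the set of $q$ that can be so approximated for all $r$ and $\epsilon$. It is an algebra by Hölder's inequality. By (2.1), it is closed under $L_2$ limits within each $\mathcal P_{s,\nu}$. It contains all elements of order at most $k$.

Let $s>k$, and suppose that it contains all elements of order less than $s$. It suffices to find a closed subspace $\mathcal W\subset\overline{\mathcal B}$ of $\mathcal P_{s,\nu}$ whose orthogonal complement consists of regular elements.

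If $s=1$ and $\nu=\pi^2j^2$, take the closed span of all sequences $\cos\pi jx_{i(d)}$. These are polynomials in simple elements. An element orthogonal to all of them has largest coefficient tending to zero, so it is regular.

If $s\ge2$, consider $a\in\mathcal P_{t,\mu}$ and $b\in\mathcal P_{s-t,\nu-\mu}$ with $1\le t<s$. The part $\Pi(ab)$ of order $s$ of their product comes from pairs of frequencies with disjoint supports, and so belongs to $\mathcal P_{s,\nu}$. The elements $a$, $b$ and $ab-\Pi(ab)$ have order less than $s$. Hence $\Pi(ab)\in\overline{\mathcal B}$. Let $\mathcal W$ be the closed span of all these elements.

For $p\in\mathcal P_{s,\nu}$ we have $E\,p\,\Pi(ab)=\hat a^TA_t(p)\hat b$. The matrix $A_t(p)$ splits into finitely many blocks according to $\mu$. Taking for $\hat a,\hat b$ the top singular vectors of each block shows that every $p\perp\mathcal W$ is regular. ■

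The next theorem is the main step.

**Theorem 2.4** Let $\eta_d\in\mathcal F_d$ and $\epsilon>0$. There are simple elements $u=(u_1,\dots,u_M)$ and random vectors $U\in\mathbb R^M$, $W\in\mathbb R^N$, $\Theta\in\mathcal S$ with the following properties.

i) $(u(X),\eta_d(X))$ converges in law to $(U,\Theta)$.

ii) $W$ is centered Gaussian, independent of $U$, with nonsingular covariance at most $\sigma_k^2I$.

iii) The function $F(u,w)=E[\Theta\mid U=u,W=w]$ satisfies $E|\Theta-F(U,W)|^2\le\epsilon^2$.

iv) For almost every $u$, the function $F(u,\cdot)$ agrees almost everywhere with a member of $\mathcal F_N$.

**Proof.** *Step 1: the variables.* If $|\nabla f|\le K$, then $\sum\pi^2|\xi|^2\hat f(\xi)^2\le K^2$. So by Lemma 2.1(ii), each coordinate of $(\eta_d)$ can be approximated in $L_2$ by elements of $\mathcal P$. Lemma 2.3 then gives simple elements $u$, regular elements $y_i\in\mathcal P_{s_i,\nu_i}$ with $s_i>k$ for $1\le i\le N$, and a fixed polynomial map $P$ such that
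$$\lim E|\eta_d-P(u,y)|^2\le\epsilon^2. \tag{2.3}$$

The regular elements of each $\mathcal P_{s,\nu}$ form a linear space, and distinct spaces $\mathcal P_{s,\nu}$ are orthogonal. After orthogonalizing and discarding null elements, we may assume $\lim Ey_iy_j=\delta_{ij}/\nu_i$. Also $\lim Ey_iu_l=0$, either because $s_i>k$ or because $\lim\iota(y_i)=0$. Lemma 2.2 gives
$$\Gamma(y_i,y_j)\approx\delta_{ij},\qquad\Gamma(y_i,u_l)\approx0. \tag{2.4}$$

Let $J(x)$ be the matrix with columns $\nabla y_i(x)$, and put $\bar J=J/\max(1,\|J\|_{\rm op})$. By (2.4), $\|J-\bar J\|_{\rm op}\to0$ in probability. By Lemma 2.1(i), the random function
$$\Psi_d(t)=\eta_d\big(X+\bar J(X)t\big),\qquad t\in\mathbb R^N,$$
belongs to the compact set $\mathcal F_N$. The laws of $(u(X),y(X),\Psi_d)$ are tight, so they converge along the ultrafilter to the law of some $(U,W,\Psi)$.

Put $\Theta=\Psi(0)$. Then i) holds. From (2.3) we get $E|\Theta-P(U,W)|^2\le\epsilon^2$, which implies iii).

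*Step 2: normality.* The normal derivative of a cosine polynomial vanishes on the boundary of the cube. Thus, for smooth bounded $h$ with bounded gradient,
$$\nu_iE\,y_ih(u,y)=E\,\nabla y_i\cdot\nabla\big(h(u,y)\big).$$
By (2.4), the limit of this identity is $\nu_iE\,W_ih(U,W)=E\,\partial_{w_i}h(U,W)$. Hence the characteristic function $\phi(a,b)$ of $(U,W)$ satisfies $\partial_{b_i}\phi=-b_i\phi/\nu_i$. So $W$ is independent of $U$ and has law $N(0,\operatorname{diag}(1/\nu_i))$. Since $\nu_i\ge\pi^2(k+1)$, this proves ii). Let $\rho$ be the density of $W$.

*Step 3: translations.* We show that for each $t\in\mathbb R^N$,
$$E[\Psi(t)\mid U=u,W=w]=F(u,w+t)\quad\text{for almost all }(u,w). \tag{2.5}$$
Put $p=t\cdot y$ and $v=\nabla p=Jt$. By (2.4), $\Gamma(p,p)\approx|t|^2$. Since the degrees are bounded, it follows that
$$(D^2p)v=\tfrac12\nabla\Gamma(p,p)\to0\quad\text{in }L_2.$$

Let $f=f_d:\mathbb R^d\to[0,1]$ be smooth with $|\nabla f|\le K$, and put $f_\tau(x)=f(x+\tau v(x))$ for $0\le\tau\le1$. Then
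$$\partial_\tau f_\tau=v\cdot\nabla f_\tau-\tau\,(\nabla f)(x+\tau v)\cdot(D^2p)v=v\cdot\nabla f_\tau+o(1)\quad\text{in }L_2.$$

Take $\varphi\in C_c^\infty(\mathbb R^{M+N})$ and put $h_\tau(u,w)=\varphi(u,w+\tau t)/\rho(w)$. This function satisfies
$$t\cdot\nabla_wh_\tau=\partial_\tau h_\tau+h_\tau\sum_i\nu_it_iw_i. \tag{2.6}$$
The field $v$ is tangent to the boundary of the cube, so integration by parts gives
$$\frac d{d\tau}E\,f_\tau h_\tau(u,y)=E\,f_\tau\Big[\partial_\tau h_\tau-v\cdot\nabla\big(h_\tau(u,y)\big)-h_\tau\Delta p\Big]+o(1).$$
By (2.4), $v\cdot\nabla(h_\tau(u,y))=t\cdot\nabla_wh_\tau+o(1)$ in $L_2$. Also $\Delta p=-\sum\nu_it_iy_i$. By (2.6), the derivative is therefore $o(1)$, uniformly in $\tau$. Integrating over $\tau$,
$$\lim E\,f(X+Jt)\,h_1(u,y)=\lim E\,f(X)\,h_0(u,y).$$

By Lemma 2.1(ii), we may replace $J$ by $\bar J$ and $f$ by a coordinate of $\eta_d$. We obtain $E\Psi(t)h_1(U,W)=E\Theta h_0(U,W)$, that is,
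$$\iint E[\Psi(t)\mid u,w]\,\varphi(u,w+t)\,dw\,P_U(du)=\iint F(u,w)\varphi(u,w)\,dw\,P_U(du).$$
As $\varphi$ is arbitrary, (2.5) follows.

*Step 4: smoothness.* Let $\psi_{u,w}$ be the mean of the conditional law of $\Psi$ given $(U,W)=(u,w)$. It belongs to $\mathcal F_N$ by Lemma 2.1(i). By (2.5) and Fubini's theorem, for almost every $u$ there is $w_0$ such that $F(u,w_0+t)=\psi_{u,w_0}(t)$ for almost all $t$. Since $\mathcal F_N$ is translation invariant, iv) follows. ■

We now describe the rule. Let $\mathcal G_{d,M}$ be the set of classifiers
$$g(x)=\arg\min_{a\in\mathcal A}P_a\big(u_1(x),\dots,u_M(x)\big),$$
with ties broken in a fixed order. Here the $P_a$ are polynomials of degree at most $M$. Each $u_l$ is either some $\cos\pi x_i$, or a cosine polynomial of order at most $k$ and degree at most $M$.

**Theorem 2.5** Suppose that $d\to\infty$ and $n/(d^k+\log d)\to\infty$. There is a sequence $M_d\to\infty$, independent of $\lambda$ and $\omega$, such that a minimizer $g_n$ of the empirical cost over $\mathcal G_{d,M_d}$ satisfies
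$$\limsup_{d\to\infty}\sup_{\eta\in\mathcal F_d}\big(EL(g_n)-L^*\big)\le V(\sigma_k).$$

**Proof.** We first show that, whenever $M_d\to\infty$,
$$\limsup_{d\to\infty}\sup_{\eta\in\mathcal F_d}\ \inf_{g\in\mathcal G_{d,M_d}}\big(L(g)-L^*\big)\le V(\sigma_k). \tag{2.7}$$
Choose $\eta_d$ and an ultrafilter along which this upper limit is attained, and apply Theorem 2.4.

The vector $W$ has the law of a linear contraction of $\sigma_kZ$. By ii), iv) and Lemma 2.1(i), almost surely
$$H\big(E[\Theta\mid U]\big)-E\big[H(F(U,W))\mid U\big]\le V(\sigma_k).$$
Let $a^*(u)$ minimize $c_a\cdot E[\Theta\mid U=u]$. Since $H$ is $2\sqrt m$-Lipschitz, iii) yields
$$E\,c_{a^*(U)}\cdot\Theta-EH(\Theta)\le V(\sigma_k)+2\sqrt m\,\epsilon .$$

By Lusin's theorem, $a^*$ is continuous on a compact set $C$ with $P\{U\notin C\}\le\epsilon$. Choose polynomials $P_a$ within $1/4$ of $I_{\{a\ne a^*\}}$ on $C$. Then $\arg\min_aP_a$ equals $a^*$ on $C$, and is constant near each point of $C$. The resulting classifier $g$ belongs to $\mathcal G_{d,M_d}$ for large $d$. By i) and the portmanteau theorem,
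$$\lim L(g)\le E\,c_{a^*(U)}\cdot\Theta+2\epsilon,\qquad\lim L^*=EH(\Theta).$$
Letting $\epsilon\to0$ proves (2.7).

It remains to bound the estimation error. Fix $M$. After one of at most $(d+1)^M$ discrete choices, a member of $\mathcal G_{d,M}$ is specified by $T=C_Md^k$ real parameters. Its values at $n$ given points are determined by the signs of $n|\mathcal A|^2$ polynomials of degree at most $M+1$ in these parameters.

By Warren's bound [13], $\ell\ge T$ polynomials of degree at most $D$ in $T$ variables have at most $(8eD\ell/T)^T$ sign patterns. The logarithm of the number of restrictions of $\mathcal G_{d,M}$ to $n$ points is thus at most
$$M\log(d+1)+T\log\big(8e(M+1)|\mathcal A|^2n/T\big)=o(n).$$
This remains $o(n)$ if $M=M_d\to\infty$ slowly enough. By symmetrization and the maximal inequality for finitely many Rademacher sums [14], the expected uniform deviation between empirical cost and risk on $\mathcal G_{d,M_d}$ tends to zero, uniformly in $\eta$. Together with (2.7), this proves the theorem. ■

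We turn to the lower bound. Put $s=k+1$, $\sigma=\sigma_k$ and $b=\lfloor d/s\rfloor$. Choose disjoint blocks $I_1,\dots,I_s$ of $b$ coordinates. Let $z(x)$ have coordinates $z(x_i)=\sqrt2\cos\pi x_i$. For $1\le r\le N$ define
$$T^r(z)=b^{-s/2}\sum_{i_1\in I_1,\dots,i_s\in I_s}\theta^r_{i_1\dots i_s}z_{i_1}\cdots z_{i_s},\qquad y^r(x)=\sigma T^r(z(x)),$$
where the entries of $\theta$ are independent standard normal variables.

Call $\theta$ *good* if each $\theta^r$ has norm at most $K_0\sqrt b$ as an $s$-linear form. For a suitable $K_0=K_0(s)$, this has probability tending to one. Indeed, the norm is at most twice the maximum over a product of $1/(2s)$-nets of the spheres, which has at most $(1+4s)^{sb}$ points.

Put $G^r(x)=(\nabla T^r)(z(x))$, so that $\partial_iy^r=\sigma G^r_iz'(x_i)$. Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Define
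$$S=\sum_{r,i}(G_i^r)^4,\qquad B=(Dy)(Dy)^T,\qquad\chi=\beta\big(d^{1/4}S\big)\,\beta\big(d^{1/16}\|B-I\|_{\rm HS}^2\big).$$

**Lemma 2.6** (i) $P\{\chi(X)\ne1\}\to0$, where the probability is over $\theta$ and $X$.

(ii) Let $\psi:\mathbb R^N\to\mathcal S$ have bounded derivatives of all orders, and satisfy Definition 1.1 with $(1-\delta)\omega$ for some $\delta>0$. For all large $d$ and all good $\theta$,
$$\eta_\theta=\psi(0)+\chi\cdot\big(\psi\circ y-\psi(0)\big)\in\mathcal F_d .$$

**Proof.** (i) Given $X$, the variables $G_i^r$ with $i\in I_j$ and $r\le N$ are independent $N(0,v_j/b)$, where $v_j=\prod_{l\ne j}(|z_{I_l}|^2/b)$. We have $v_j\le2^s$ and $E(v_j-1)^2=O(1/d)$. Hence $ES=O(1/d)$.

Since $Ez'(X_1)^2=\pi^2$, each block contributes $\sigma^2\pi^2I$ to $B$, with mean square error $O(1/d)$. As $s\sigma^2\pi^2=1$, we get $E\|B-I\|_{\rm HS}^2=O(1/d)$. Now apply Markov's inequality.

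(ii) All estimates below are in operator norm, and are uniform over $x\in\mathbb R^d$ and good $\theta$. Each block of $z(x)$ has length at most $\sqrt{2b}$, so $D^jT^r(z(x))=O(d^{(1-j)/2})$. The map $x\mapsto z(x)$ acts coordinatewise, so its derivatives are $O(1)$. Thus $G^r$ and $Dy$ are $O(1)$, and $D^jG^r=O(d^{-1/2})$ for $j\ge1$. For $j\ge1$, Leibniz' rule gives
$$D^jS=O(d^{-1/2}),\qquad D^jB=O(d^{-1/2}+S^{1/2}),\qquad D^{j+1}y=O(d^{-1/2}+S^{1/4}).$$
Here $d^{-1/2}$ bounds the terms in which some $G^r$ is differentiated. The other terms are $O\big((\sum_i(G_i^rG_i^{r'})^2)^{1/2}\big)$ in the case of $B$, and $O(\max_i|G^r_i|)$ in the case of $y$.

It follows that $D^j\chi=O(d^{-1/16})$ everywhere, for $j\ge1$. Within any fixed distance of the support of $\chi$ we have $S\le3d^{-1/4}$ for large $d$, and therefore
$$\|Dy\|_{\rm op}\le1+o(1),\qquad D^jy=o(1)\quad(j\ge2). \tag{2.8}$$

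Clearly $\eta_\theta$ takes values in $\mathcal S$. Fix $i$ and a unit vector $v$. Put $\phi=\partial_v^\lambda\eta_{\theta,i}$ and $t=|x-x'|$. We must prove $|\phi(x)-\phi(x')|\le\omega(t)$.

If $\lambda=0$, the oscillation of $\phi$ is at most that of $\psi_i$, which is less than $\sup\omega$. If $\lambda\ge1$, then $\phi=O(1)$ and $\omega$ is unbounded. In both cases the inequality holds for $t\ge t_0$, with $t_0$ independent of $d$.

Let $t\le t_0$. We may assume that the segment $[x,x']$ meets the support of $\chi$, so that (2.8) holds on it. Put $w=(Dy)v$ and $\tilde\psi=\psi_i-\psi_i(0)$. Up to a constant, $\phi$ is $\chi\,D^\lambda\tilde\psi(y)[w,\dots,w]$ plus terms containing a derivative of $\chi$ or a derivative of $y$ of order at least two. These further terms have gradient $o(1)$ on the segment, and so do $\chi$ and $w$. Consequently,
$$|\phi(x)-\phi(x')|\le|w(x)|^\lambda(1-\delta)\,\omega\big(|y(x)-y(x')|\big)+o(1)\,t\le\big(1-\delta+o(1)\big)\omega(t).$$
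The last step uses (2.8) and two consequences of concavity: $\omega(at)\le a\omega(t)$ for $a\ge1$, and $t\le t_0\omega(t)/\omega(t_0)$. ■

**Theorem 2.7** If $d\to\infty$ and $n/d^{k+1}\to0$, then $\liminf R(n,d)\ge V(\sigma_k)$.

**Proof.** By mollifying and then mixing with a constant, any member of $\mathcal F_N$ can be uniformly approximated by maps $\psi$ as in Lemma 2.6(ii). So it suffices to prove the bound $\operatorname{gap}_\sigma(\psi)$ for such a map.

Fix a rule. Given $X_1,\dots,X_n$ and its random seed, it outputs a member of a set $\mathcal C$ of at most $m^n$ classifiers, one for each vector of labels. This set does not depend on $\theta$.

For a classifier $g$, put $\ell_g(\theta)=E_X\,c_{g(X)}\cdot\psi(y(X))$. The products $z_{i_1}\cdots z_{i_s}$ are orthonormal and $\psi$ is Lipschitz. So $\ell_g$ is $Cb^{-s/2}$-Lipschitz in $\theta$. A $K$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance factor $K^2$ [14]. The maximal inequality therefore gives
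$$E_\theta\min_{g\in\mathcal C}\ell_g\ge\min_{g\in\mathcal C}E_\theta\ell_g-C\sqrt{n\,b^{-s}\log m}=\min_{g\in\mathcal C}E_\theta\ell_g-o(1).$$

For fixed $x$, the vector $y(x)$ has the law of $\sigma\sqrt{v(x)}\,Z$, where $v(x)=\prod_l(|z_{I_l}|^2/b)$. Since $v(X)\to1$ in probability, we have, uniformly in $g$,
$$E_\theta\ell_g\ge H\big(E\psi(\sigma Z)\big)-o(1),\qquad E_\theta E_XH\big(\psi(y(X))\big)\to EH\big(\psi(\sigma Z)\big).$$
By Lemma 2.6(i), the bounded function
$$\Lambda(\theta)=E_{\mathcal C}\min_{g\in\mathcal C}\ell_g(\theta)-E_XH\big(\psi(y(X))\big)-4P_X\{\chi(X)\ne1\}$$
has mean at least $\operatorname{gap}_\sigma(\psi)-o(1)$. Hence some good $\theta$ satisfies $\Lambda(\theta)\ge\operatorname{gap}_\sigma(\psi)-o(1)$.

For this $\theta$, the map $\eta_\theta$ belongs to $\mathcal F_d$ and equals $\psi\circ y$ where $\chi=1$. Under $\eta_\theta$, therefore, $EL(g_n)-L^*\ge\Lambda(\theta)$. All error terms are uniform over rules. ■

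Theorems 2.5 and 2.7 together give the main result.

**Theorem 2.8** Let $d\to\infty$, with $n/(d^k+\log d)\to\infty$ and $n/d^{k+1}\to0$. Then, for every number of classes and every cost,
$$\lim R(n,d)=V\Big(\frac1{\pi\sqrt{k+1}}\Big).\qquad■$$

The theorem does not cover the transitions $n\asymp d^k$. For $k\ge1$, our bounds only place the limit points there between $V(\sigma_k)$ and $V(\sigma_{k-1})$. The proof also gives no speed of convergence in $d$.

When only coordinate derivatives are restricted, polynomially many samples are useless.

**Corollary 2.9** Let $\lambda\ge1$, and let $\omega\not\equiv0$ be any concave modulus. Consider the class of [1], in which the partial derivatives $D^\alpha\eta_i$ of order $\lambda$ have modulus $\omega$. If $n\le d^{O(1)}$, its minimax excess risk for the standard cost tends to $1-1/m$.

**Proof.** Random guessing has excess risk at most $1-1/m$. For the converse, choose $k$ with $n=o(d^{k+1})$, and define $\eta_\theta$ from an arbitrary $\psi$ with bounded derivatives of all orders.

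On the support of $\chi$ we have $\partial_iy=O(S^{1/4})=o(1)$. Every term of $D^\alpha\eta_\theta$, and of its gradient, contains such a factor, a higher derivative of $y$, or a derivative of $\chi$. So $D^\alpha\eta_\theta$ has modulus at most $o(1)\min(1,t)\le\omega(t)$.

The proof of Theorem 2.7 now gives the lower bound $\operatorname{gap}_\sigma(\psi)$. Take $N=1$, and let $\psi$ approximate the $i$-th vertex of $\mathcal S$ on the $i$-th of $m$ intervals of equal $N(0,\sigma^2)$ measure. The gap then approaches $1-1/m$. ■

## 3 Explicit constants for standard and nonstandard cost

In this section we evaluate $V$. Let $\Phi$ be the standard normal distribution function, and put $\mathcal I=\Phi'\circ\Phi^{-1}$. The Gaussian isoperimetric inequality [14] states that the $r$-neighbourhood of a set of standard Gaussian measure at least $u$ has measure at least $\Phi(\Phi^{-1}(u)+r)$.

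**Lemma 3.1** Let $f:\mathbb R^N\to\mathbb R$ have modulus of continuity $\omega$, and let $B$ be an event of probability $p$. Then
$$\operatorname{Cov}\big(f(\sigma Z),I_B\big)\le\tfrac14E\,\omega(2\sigma|Z_1|).$$
If $\omega(t)=Kt$, the covariance is also at most $K\sigma\mathcal I(p)$.

**Proof.** Assume $0<p<1$, and let $q$ be the quantile function of $f(\sigma Z)$. Isoperimetry applied to $\{f\le q(u)\}$ gives
$$q(u')-q(u)\le\omega\big(\sigma(\Phi^{-1}(u')-\Phi^{-1}(u))\big),\qquad u<u'.$$
Put $\kappa(x)=\Phi^{-1}(1-1/x)$ for $x>1$. The covariance is at most
$$\begin{aligned}(1-p)\int_{1-p}^1q-p\int_0^{1-p}q&=\int_0^{p(1-p)}\Big[q\Big(1-\frac u{1-p}\Big)-q\Big(\frac up\Big)\Big]du\\&\le\int_0^{p(1-p)}\omega\Big(\sigma\kappa\Big(\frac{1-p}u\Big)+\sigma\kappa\Big(\frac pu\Big)\Big)du .\end{aligned}$$

For $\omega(t)=Kt$, equality holds throughout when $f(x)=Kx_1$ and $B=\{Z_1>\Phi^{-1}(1-p)\}$. The last integral is then $K\sigma\mathcal I(p)$.

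In general, $\kappa$ is concave, because its inverse $1/(1-\Phi)$ is increasing and log-convex. Hence the last integral is at most
$$\int_0^{1/4}\omega\big(2\sigma\Phi^{-1}(1-2u)\big)du=\tfrac14E\,\omega(2\sigma|Z_1|).\qquad■$$

For $m=2$ and $0<\alpha<2$, the nonstandard cost of [1] charges $\alpha$ for a wrong decision 1, and $2-\alpha$ for a wrong decision 0. The value $\alpha=1$ gives the standard cost.

**Theorem 3.2** Let $m=2$ and $\lambda=0$. Suppose that $\alpha=1$, or that $\sup\omega\le\min(\alpha,2-\alpha)$. Under the conditions of Theorem 2.8,
$$\lim R(n,d)=\frac12E\min\Big\{1,\ \omega\Big(\frac{2|Z_1|}{\pi\sqrt{k+1}}\Big)\Big\}.$$

**Proof.** Put $\bar\omega=\min(1,\omega)$. For $\psi\in\mathcal F_N$, the function $f=\psi_1-\alpha/2$ has modulus $\bar\omega$. Evaluate it at $\sigma Z$, and let $p=P\{f>0\}$. Since $(c_0-c_1)\cdot\psi=2f$,
$$\operatorname{gap}_\sigma(\psi)=2\min(Ef_+,Ef_-)\le2\big((1-p)Ef_++pEf_-\big)=2\operatorname{Cov}(f,I_{\{f>0\}}). \tag{3.1}$$
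By Lemma 3.1, $V(\sigma)\le\frac12E\bar\omega(2\sigma|Z_1|)$.

Equality holds for $N=1$ and $f(x)=\frac12\operatorname{sign}(x)\,\bar\omega(2|x|)$. This function has modulus $\bar\omega$, by subadditivity for points of the same sign and by concavity for points of opposite signs. The hypothesis ensures that $0\le\alpha/2+f\le1$. Now apply Theorem 2.8. ■

For fixed $d$, each additional derivative improves the exponent of the rate. At polynomial sample sizes, it changes only a constant.

**Theorem 3.3** Let $m=2$, $\alpha=1$ and $\lambda\ge1$. Let $K=\sup\{|\psi_1'(0)|:\psi\in\mathcal F_1\}$, which lies in $(0,\infty)$. Then
$$V(\sigma_k)\sim\frac{\sqrt2\,K}{\pi^{3/2}\sqrt k},\qquad k\to\infty .$$

**Proof.** Restricting to lines shows that $\psi_1$ is $K$-Lipschitz for every $\psi\in\mathcal F_N$. By (3.1) and Lemma 3.1, $V(\sigma)\le K\sigma\sqrt{2/\pi}$.

Conversely, for $\psi\in\mathcal F_1$ put $f(x)=\frac12(\psi_1(x)-\psi_1(-x))$. Then $(\frac12-f,\frac12+f)\in\mathcal F_1$. Since $f$ is odd, its gap is $E|f(\sigma Z_1)|$. By dominated convergence, this divided by $\sigma$ tends to $|\psi_1'(0)|\sqrt{2/\pi}$ as $\sigma\to0$. ■

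Thus, letting first $d\to\infty$ and then $\epsilon\to0$, the sample size needed for excess risk $\epsilon$ is
$$d^{(2K^2/\pi^3+o(1))/\epsilon^2}$$
for every $\lambda\ge1$.

Finally, we determine how the limit grows with the number of classes.

**Theorem 3.4** Let $\lambda=0$ and $\omega(t)=Kt$, with the standard cost and $m\ge2$ classes. The limit $C_m=\lim_{k\to\infty}V(\sigma_k)/(K\sigma_k)$ exists, and
$$\sqrt{\frac m{m-1}}\;E\max_{1\le i\le m}Z_i\le C_m\le m\,\mathcal I(1/m).$$
In particular, $C_2=\sqrt{2/\pi}$, $C_3>1$, and $C_m\sim\sqrt{2\log m}$ as $m\to\infty$.

**Proof.** Here $\operatorname{gap}_\sigma(\psi)=E\max_i\psi_i-\max_iE\psi_i$. For $0<a<1$, the map with coordinates $(1-a)/m+a\psi_i(x/a)$ belongs to $\mathcal F_N$. Its gap at $a\sigma$ is $a\operatorname{gap}_\sigma(\psi)$. So $V(\sigma)/\sigma$ is monotone, and the limit exists.

Partition the probability space into events $B_i$ on which $\psi_i-E\psi_i$ is largest. By Lemma 3.1 and the concavity of $\mathcal I$,
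$$\operatorname{gap}_\sigma(\psi)\le\sum_i\operatorname{Cov}(\psi_i,I_{B_i})\le K\sigma\sum_i\mathcal I(P(B_i))\le K\sigma\,m\,\mathcal I(1/m).$$

For the lower bound, let $v_i$ be the unit vertices of a centered regular simplex in $\mathbb R^{m-1}$. Let $\Pi$ be the projection onto the centered ball of radius $1/(mK)$. Then $\psi_i(x)=1/m+Kv_i\cdot\Pi x$ defines a member of $\mathcal F_{m-1}$. As $\sigma\to0$, its gap divided by $K\sigma$ tends to
$$E\max_iv_i\cdot Z=\sqrt{\frac m{m-1}}\;E\max_{1\le i\le m}Z_i .$$

The two bounds coincide for $m=2$, and the lower one equals $\sqrt{27/(8\pi)}>1$ for $m=3$. Both are asymptotic to $\sqrt{2\log m}$. ■
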